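\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Frob}[1]{\Vert#1\Vert_{\mathrm F}}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\itrans}{^{-\mathrm T}}
\newcommand{\PP}{\mathbb P}
\newcommand{\eb}{\bar\epsilon_T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Posterior Contraction for Time Series with a Stationary Directed Acyclic Graphical Structure: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contemporaneous causal relations in a stationary multivariate time series can be described by a directed acyclic graph (DAG). Roy, Roy and Ghosal (2025) learn this graph by projecting an unrestricted Whittle posterior. Their main theorem asserts a contraction rate when the error variances are known, and consistency when they are unknown. We show that the theorem cannot be proved as printed: the first assertion is false already in fixed dimension, and the second is false when the dimension grows. We give a short, self-contained proof of a corrected theorem. With known variances, the printed rate holds, whenever it tends to zero, if adjacent nodes have separated spectra. Without separation we obtain a slower rate governed by the depth of the graph. With unknown variances, we prove the consistency assertion in fixed dimension under a weaker hypothesis, with a rate that extends to growing dimension. The proof uses one change of measure and two weighted sample covariance matrices. It needs no sieve, no entropy bound for the model, no general contraction theorem and no sparsity.
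\end{abstract}

\section{Introduction}

A covariance matrix alone does not usually determine the direction of the edges in a linear Gaussian structural equation model (SEM). One remedy is to know the error variances, at least up to a common factor. The DAG is then identifiable among acyclic models \citep{peters,loh} and can be recovered one node at a time \citep{chen}. Matters are more delicate if cycles are allowed, since generic cyclic models remain unidentifiable \citep{hutter}.

Temporal dependence offers a second remedy. Independent sources with different spectra can be separated by diagonalizing autocovariance matrices \citep{tong,belouchrani}, and acyclicity removes the remaining permutation ambiguity \citep{shimizu}. \citet{zhu} and \citet{kumbasar} use temporal dependence in this way for causal discovery.

\citet{rrg}, henceforth RRG, use both remedies in a Bayesian procedure. They put a prior on coefficient matrices that may contain cycles, update it with the Whittle likelihood, and push each draw toward a DAG with the penalty of \citet{zheng}. Their Theorem~1 concerns the contraction of the resulting projection posterior. Its argument imports a rate for the precision matrix from the general pseudo-posterior theory of \citet{out}. It then inverts the parametrization, by a recursion on orthogonal matrices if the variances are known and by an implicit function theorem if they are not. We know of no other argument for this theorem.

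The aim of this article is a simpler proof. That aim cannot be met for the statement as printed, because the statement is false. Our contributions are as follows.
\begin{enumerate}
\item We give a short proof of a corrected statement (Theorem~\ref{main}). It includes the printed rate under one additional condition on the spectra. It also includes, in a stronger form, the printed consistency assertion in fixed dimension.
\item We prove that both assertions need correction (Theorem~\ref{false}). The counterexamples apply to the projection posterior itself, under the prior of RRG and for every choice of tuning parameters.
\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{change} is a form of the usual lower bound on the marginal likelihood \citep{barron,ggv}, and its use on sets of small prior mass is also standard \citep{gv}. Replacing entropy bounds by the concentration of an estimator is an idea of \citet{gine}. Lemma~\ref{unknown} is a quantitative version of the arguments of \citet{tong} and \citet{shimizu}. Working along the causal order, and handling the projection by comparison with the true matrix, both follow RRG; for the latter see also \citet{chakraborty}.

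Sections~\ref{sec:model} and~\ref{sec:prior} describe the procedure, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limits. The Appendix contains all proofs, none of which uses a result of RRG or of \citet{out}.

\section{DAG structure and the projection posterior}
\label{sec:model}

The data $Y=(Y_1,\ldots,Y_T)$ are $p$-dimensional vectors satisfying
\[
HY_t=D^{1/2}Z_t,\qquad H=I-W,\qquad D=\Diag(d_1,\ldots,d_p),
\]
where $W$ has zero diagonal. The components of $Z_t$ are independent centered stationary Gaussian series with unit variance. Their spectral densities $f_1,\ldots,f_p$ are even, $2\pi$-periodic and scaled to have average one, so white noise has $f_j\equiv1$. Write $\theta=(W,D,f_1,\ldots,f_p)$, $\Sigma=H^{-1}DH\itrans$ and $\Omega=\Sigma^{-1}$. True values carry the subscript $0$, the true law is $P_0$, and $i\to k$ means $w_{0,ki}\ne0$.

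Let $\hat\Sigma=T^{-1}\sum_tY_tY_t\trans$ and $h(\beta)=\tr\exp(\beta\odot\beta)-p$, where $\odot$ is the entrywise product. The exponential series shows that $h$ is nonnegative, is nondecreasing in each $|\beta_{ij}|$, and vanishes on strictly triangular matrices. The projection $W^*$ of $W$ is any measurably chosen minimizer, over $\beta$ with zero diagonal, of
\begin{equation}\label{loss}
L_T(W,\beta)=\Frob{(W-\beta)\hat\Sigma^{1/2}}^2+\zeta_T\|\beta\|_1+\rho_1h(\beta)+\rho_2h(\beta)^2 .
\end{equation}
Here $\|\cdot\|_1$ is the entrywise norm, and $\zeta_T,\rho_1,\rho_2\ge0$ may all depend on $T$. This is the map without adaptive weights, for which RRG state their theorem. The projection posterior is the posterior law of $W^*$.

\section{Likelihood and prior distribution}
\label{sec:prior}

\subsection{Likelihood}

Let $X_1,\ldots,X_T$ be the coefficients of $Y$ in the real orthonormal Fourier basis, with frequencies $\omega_t=2\pi\lfloor t/2\rfloor/T$. The Whittle likelihood $q_\theta$ is the density of the law $Q_\theta$ under which the $X_t$ are independent and
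\[
X_t\sim \mathrm N(0,F_t(\theta)),\qquad F_t(\theta)=H^{-1}D\Diag(f_1(\omega_t),\ldots,f_p(\omega_t))H\itrans .
\]
In general $Q_{\theta_0}\ne P_0$. The posterior is $d\Pi(\theta\mid Y)\propto q_\theta(Y)\,d\Pi(\theta)$.

\subsection{Prior distribution}

We use the prior of RRG, and fix the details that they leave open as follows.
\begin{itemize}
\item The off-diagonal entries of $W$ are conditionally independent $\mathrm N(0,d_i\lambda_{ij}^2\tau^2)$, where $\tau$ and the $\lambda_{ij}$ are independent standard half-Cauchy variables.
\item If $D$ is unknown, its entries are drawn from a stick-breaking distribution with $\mathrm{Beta}(1,v)$ sticks and inverse Gaussian atoms. The hyperpriors have positive densities on $(0,\infty)$. We allow at least $p$ atoms, so that every $D_0$ is in the support.
\item Let $B_1,\ldots,B_J$ be B-splines on $[0,1]$ of fixed order with equally spaced knots. Put $B_k^*=B_k/\int B_k$ and $\Psi(x)=\{1+x/(1+|x|)\}/2$. Independently of $(W,D)$, for $|\omega|\le\pi$,
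\begin{equation}\label{spline}
f_j(\omega)=\frac{\sum_{k=1}^J\Psi(\kappa_{jk})B_k^*(|\omega|/\pi)}{\sum_{k=1}^J\Psi(\kappa_{jk})},\qquad \kappa_{jk}=\sum_{r=1}^R\xi_r\chi_{jr}\eta_{kr},
\end{equation}
where we take $R\ge2$ fixed. The factors $\xi_r,\chi_{jr}$ are conditionally independent centered normals. Each precision is a local gamma variable times a product of at most $R$ shared gamma variables. The vectors $(\eta_{kr})_{k\le J}$ are conditionally independent $\mathrm N(0,\sigma_\kappa P^{-1})$, with $\sigma_\kappa$ inverse gamma. We take $P$ to be the Gram matrix of the rows of the $J\times(J+2)$ second-difference matrix. Then $\op P\le16$, and $\det P\ge1$ because it is a positive integer.
\item The prior of $J$ has Poisson-like tails. We only use that $J=k$ has probability at least $e^{-Ck\log k}$ for $k\ge k_0$, and that $J>x$ has probability at most $Ce^{-cx}$.
\end{itemize}

\section{Posterior contraction}
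\label{sec:results}

The dimension and the true parameter may depend on $T$. Constants, including those implied by $\lesssim$, do not depend on $T$, on $p$ or on the node. The hypotheses of RRG are the following.

\medskip\noindent\underline{Conditions on the true distribution:}
\begin{description}
\item[(A1)] After relabeling the nodes, $W_0$ is strictly lower triangular. It has $s$ nonzero entries, all bounded. The eigenvalues of $D_0$ and $\Omega_0$ stay in a compact subset of $(0,\infty)$.
\item[(A2)] The $f_{0,j}$ are positive and lie in a H\"older ball of index $\alpha>0$. For each $K\ge k_0$, they are uniformly within $O(K^{-\alpha})$ of functions \eqref{spline} with $J=K$ and bounded factors.
\item[(A3)] $\log p\lesssim\log T$.
\end{description}
\noindent\underline{Conditions on the prior:}
\begin{description}
\item[(P1)] All $d_j$ and all values of the $f_j$ belong to a fixed compact interval in $(0,\infty)$.
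\item[(P2)] The singular values of $I-W$ belong to a fixed interval $[c_H,C_H]\subset(0,\infty)$.
\end{description}
We have read the boundedness in (A2) as referring to the factors. The truth is understood to satisfy (P1) and (P2) with a fixed margin. From now on $\Pi$ is the prior restricted to (P1) and (P2). We do not renormalize it, since that would not change the posterior.

Say that the projection posterior \emph{contracts at rate} $r_T$ if $\Pi(\Frob{W^*-W_0}>m_Tr_T\mid Y)\to0$ in $P_0$-probability whenever $m_T\to\infty$. Let
\[
\epsilon_T=\max\{\sqrt{(p+s)/T},\,T^{-\alpha/(2\alpha+1)}\}\sqrt{\log T},
\]
and let $\eb\le\epsilon_T$ be the same expression with $s$ deleted. Theorem~1 of RRG makes two assertions under the conditions above, with $\zeta_T$ taken suitably small in their proof.
\begin{description}
\item[(R1)] For known $D$, the projection posterior contracts at rate $\sqrt{p\epsilon_T}$.
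\item[(R2)] For unknown $D$ and linearly independent $f_{0,1},\ldots,f_{0,p}$, it is consistent.
\end{description}

The corrected statement involves a measure of the separation of the spectra. For weights $\phi\in[-1,1]^T$, put
\begin{equation}\label{mu}
\mu_j=\frac{\sum_t\phi_tf_{0,j}(\omega_t)}{\sum_tf_{0,j}(\omega_t)},\qquad
\gamma_T=\max_\phi\min_{i\ne k}|\mu_i-\mu_k|,\qquad
\gamma_T^{\rm edge}=\max_\phi\min_{i\to k}|\mu_i-\mu_k|,
\end{equation}
where an empty minimum equals $2$. For example, $\phi_t=\cos\omega_t$ makes $\mu_j$ approximately the lag-one autocorrelation of the $j$th error series.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, {\rm(P1)--(P2)} and $p\eb\to0$. The projection posterior contracts at rate $r_T+\zeta_T\sqrt s$ in each of the following cases.
\begin{itemize}
\item[{\rm(i)}] $D$ is known, $\liminf\gamma_T^{\rm edge}>0$, and $r_T=\sqrt{p\eb}$.
\item[{\rm(ii)}] $D$ is known or unknown, and $r_T=\sqrt p\,\eb/\gamma_T\to0$.
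\item[{\rm(iii)}] $D$ is known, every directed path in the true DAG has at most $L$ nodes, and $r_T=\sqrt p\,(\eb)^{1/2^L}$.
\end{itemize}
Suppose that $p$ and $\theta_0$ are fixed. Then the separation in {\rm(i)} holds if $f_{0,i}\ne f_{0,k}$ for every edge $i\to k$, and {\rm(ii)} holds with $r_T\asymp\eb$ if the $f_{0,j}$ are pairwise distinct.
\end{theorem}

The condition $p\eb\to0$ holds whenever the rate in (R1) tends to zero. Some condition on $\zeta_T$ is unavoidable, since a large $\zeta_T$ forces $W^*=0$. Part (i) gives (R1) for spectra separated along edges. Linearly independent functions are distinct, so part (ii) gives (R2) for fixed $p$ and $\theta_0$ and any $\zeta_T\to0$. The next result shows that these qualifications cannot simply be dropped.

\begin{theorem}\label{false}
Let $1$ be interior to the intervals in {\rm(P1)} and {\rm(P2)}, and let the tuning parameters in \eqref{loss} be arbitrary.
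\begin{itemize}
\item[{\rm(a)}] There are a fixed $p$ and a fixed $\theta_0$, satisfying {\rm(A1)--(A3)} for every $\alpha$, such that with $D=I$ known,
\[
\Pi(\Frob{W^*-W_0}\le T^{-1/7}\mid Y)\to0\quad\text{in $P_0$-probability}.
\]
\item[{\rm(b)}] For $p=\lfloor\log T\rfloor$ and unknown $D$, there are true parameters satisfying {\rm(A1)--(A3)}, with linearly independent spectral densities, at which the projection posterior is inconsistent.
\end{itemize}
\end{theorem}

For $\alpha=1$ and fixed $p$, the rate in (R1) is $T^{-1/6}(\log T)^{1/4}$, so (a) contradicts it. The error comes from Lemma~2 of RRG, which claims $\Frob{W-W_0}\lesssim\sqrt p\,\Frob{\Omega-\Omega_0}^{1/2}$ for known $D$. That inequality can be refuted by hand. Take $D=I$ and
\[
H(x)=\begin{pmatrix}1&2x+2x^2&-2x^2\\-2x+2x^2&1&-2x^2\\-1+2x^2-4x^3&-1+2x^2+4x^3&1\end{pmatrix}.
\]
Then $H(0)$ corresponds to the DAG $1\to3\leftarrow2$. As $x\to0$, we have $\Frob{H(x)-H(0)}\asymp|x|$, whereas $H(x)\trans H(x)=H(0)\trans H(0)+O(x^4)$.

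The proof of Theorem~\ref{main} is short for two reasons. First, $W$ can be recovered from two weighted covariance matrices, so the spectral densities never have to be estimated. Second, it suffices to locate these matrices within
\[
\delta_T=\sqrt p\,\eb .
\]
Sample moments attain this accuracy. Moreover $T\delta_T^2\ge p^2\log T$, which is large enough to absorb the prior cost of every entry of $W$. It also absorbs the whole error of the Whittle approximation.

\section{Discussion}
\label{sec:discussion}

Known variances identify a DAG among cyclic models, but only weakly: a large family of cyclic matrices matches its precision matrix up to a fourth-order error. The posterior can spread along this family, and the projection does not undo the spread. Separation of the spectra along edges is enough to restore the printed rate.

We make no claim when $p\eb\not\to0$, in which case the rate in (R1) does not tend to zero. We also do not claim that the rates of Theorem~\ref{main} are sharp. The DAG in Theorem~\ref{false}(a) is complete, and the horseshoe prior may do better than Theorem~\ref{main}(iii) on sufficiently sparse graphs. Like the theorem of RRG, our results do not cover adaptive penalty weights or matrix-variate series.

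\section*{Appendix}

Let $\PP$ be the joint law of $Y\sim P_0$ and $\theta\sim\Pi(\cdot\mid Y)$. By Markov's inequality, $\Frob{W^*-W_0}=O_\PP(r_T)$ implies contraction at rate $r_T$. For covariance matrices of any size with eigenvalues in a fixed compact subset of $(0,\infty)$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{kl}
\KL(\mathrm N(0,\Gamma),\mathrm N(0,\Gamma'))=\tfrac12\sum_l(a_l-1-\log a_l)\lesssim\Frob{\Gamma-\Gamma'}^2,
\end{equation}
where the $a_l$ are the eigenvalues of $(\Gamma')^{-1/2}\Gamma(\Gamma')^{-1/2}$. The standing assumptions of Theorem~\ref{main} are in force, so $\delta_T\to0$, and $T$ is taken large.

\begin{lem}[Change of measure]\label{change}
Let $\Pi$ be any finite prior measure. Suppose that $\Pi(\mathcal B)>0$ and $\KL(P_0,Q_\theta)\le k$ for all $\theta\in\mathcal B$. For every event $\mathcal E$ and every $x>0$,
\[
\PP(\mathcal E)\le\frac{k+1}x+\frac{e^x}{\Pi(\mathcal B)}\int Q_\theta\{Y:(\theta,Y)\in\mathcal E\}\,d\Pi(\theta).
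\]
\end{lem}

\begin{proof}
Let $g_0$ be the density of $P_0$, let $\bar q=\int_{\mathcal B}q_\theta\,d\Pi/\Pi(\mathcal B)$, and put $\ell=\log(g_0/\bar q)$. Jensen's inequality gives $\mathrm E_0\ell\le k$. The negative part of $\ell$ has mean at most $\mathrm E_0e^{-\ell}=1$. Hence $P_0(\ell>x)\le(k+1)/x$. The density of $\PP$ with respect to $d\Pi\,dY$ is $g_0q_\theta/\int q_{\theta'}\,d\Pi(\theta')$, and on $\{\ell\le x\}$ this is at most $e^xq_\theta/\Pi(\mathcal B)$.
\end{proof}

\begin{lem}[Prior mass]\label{mass}
There is a set $\mathcal B$ such that $\Pi(\mathcal B)\ge e^{-CT\delta_T^2}$ and $\KL(P_0,Q_\theta)\le CT\delta_T^2$ for all $\theta\in\mathcal B\cup\{\theta_0\}$.
\end{lem}

\begin{proof}
Let $K=\lceil T^{1/(2\alpha+1)}\rceil$. Define $\mathcal B$ by requiring that $J=K$, that each entry of $(W,D)$ be within $1/T$ of its true value, and that each factor in \eqref{spline} be within $1/T$ of its value in (A2). Since $\log\Psi$ is $1$-Lipschitz, this perturbation multiplies each approximating spline by $1+O(1/T)$. Thus, on $\mathcal B$,
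\begin{equation}\label{box}
\Frob{W-W_0}+\Frob{D-D_0}\le 2p/T,\qquad \max_j\|f_j-f_{0,j}\|_\infty\lesssim K^{-\alpha}+1/T\lesssim\eb .
\end{equation}
In particular (P1) and (P2) hold there.

With prior probability at least $e^{-Cp^2}$, all $O(p^2)$ scale and shape hyperparameters lie in $[1,2]$. If $D$ is unknown, also put the first $p$ random sticks in $[1/3,2/3]$ and assign $d_j$ to the $j$th atom. That atom has weight at least $3^{-j}$, so this costs another factor $e^{-Cp^2}$. Given these events and $J=K$, the $O(p^2+K)$ coordinates defining $\mathcal B$ have joint density at least $e^{-C(p^2+K)}$ on their box. Therefore $-\log\Pi(\mathcal B)\lesssim(p^2+K)\log T\lesssim T\delta_T^2$.

Let $\Gamma$ and $\Gamma_\theta$ be the covariance matrices of the data under $P_0$ and $Q_\theta$. Their eigenvalues are bounded above and below by (P1) and (P2). By \eqref{box},
\[
\Frob{\Gamma_\theta-\Gamma_{\theta_0}}^2=\sum_t\Frob{F_t(\theta)-F_t(\theta_0)}^2\lesssim T\delta_T^2\qquad(\theta\in\mathcal B).
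\]
In view of \eqref{kl}, it remains to compare $\Gamma$ with $\Gamma_{\theta_0}$.

Under both laws the components of $D_0^{-1/2}H_0Y_t$ are independent series. Under $P_0$, the one with spectral density $f=f_{0,j}$ has covariance $\mathcal T_{tt'}=(2\pi)^{-1}\int_{-\pi}^\pi f(\omega)e^{\mathrm i(t-t')\omega}d\omega$. Under $Q_{\theta_0}$, its covariance $\mathcal C$ has the orthonormal eigenvectors $v_\lambda=T^{-1/2}(e^{\mathrm it\lambda})_{t\le T}$ and eigenvalues $f(\lambda)$, for $\lambda=2\pi k/T$, $0\le k<T$. The entries of $(\mathcal T-\mathcal C)v_\lambda$ are thus Fourier coefficients of
\[
\omega\mapsto\{f(\omega)-f(\lambda)\}\,T^{-1/2}\sum_{t=1}^Te^{\mathrm it(\lambda-\omega)}.
\]
With $a=\min(\alpha,1/2)\ge\alpha/(2\alpha+1)$, Bessel's inequality and H\"older continuity give
\[
\|(\mathcal T-\mathcal C)v_\lambda\|^2\lesssim\int_0^\pi x^{2a}\min\{T,(Tx^2)^{-1}\}\,dx\lesssim T^{-2a}\log T\le\eb^2 .
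\]
Summing over $\lambda$ and $j$ yields $\Frob{\Gamma-\Gamma_{\theta_0}}^2\lesssim T\delta_T^2$.
\end{proof}

For nonrandom weights $\phi\in[-1,1]^T$, define
\[
\hat G_\phi=\frac1T\sum_t\phi_tX_tX_t\trans,\qquad G_\phi(\theta)=\frac1T\sum_t\phi_tF_t(\theta).
\]
The subscript $1$ refers to $\phi_t\equiv1$, so that $\hat G_1=\hat\Sigma$.

\begin{lem}[Weighted covariances]\label{moments}
Both $\Frob{\hat G_\phi-G_\phi(\theta)}$ and $\Frob{\hat G_\phi-G_\phi(\theta_0)}$ are $O_\PP(\delta_T)$. Also $J=O_\PP(T\delta_T^2)$.
\end{lem}

\begin{proof}
Let $U$ be symmetric with $\Frob U=1$. Under $Q_\theta$, the variable $T\tr[U\{\hat G_\phi-G_\phi(\theta)\}]$ has the form $\sum_la_l(g_l^2-1)$. Here the $g_l$ are independent standard normals, and the $a_l$ are the eigenvalues of the matrices $\phi_tF_t^{1/2}UF_t^{1/2}$. So $\max|a_l|\lesssim1$ and $\sum a_l^2\lesssim T$. Since $\mathrm Ee^{a(g^2-1)}\le e^{2a^2}$ for $|a|\le1/4$, Chernoff's bound and a union bound over a $1/2$-net of such $U$ give
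\[
Q_\theta\{\Frob{\hat G_\phi-G_\phi(\theta)}>y\}\le5^{p^2}e^{-cTy^2},\qquad0<y\le1,
\]
uniformly over (P1) and (P2). Take $y=M\delta_T$, and apply Lemmas~\ref{change} and~\ref{mass} with $x=MT\delta_T^2$:
\[
\PP\{\Frob{\hat G_\phi-G_\phi(\theta)}>M\delta_T\}\le C/M+\exp\{(M+C-cM^2)T\delta_T^2\}.
\]
This proves the first claim. The same argument, with the point mass at $\theta_0$ as the prior, proves the second. The event $\{J>M^2T\delta_T^2\}$ has prior mass at most $Ce^{-cM^2T\delta_T^2}$, so it obeys the same bound.
\end{proof}

The next two lemmas are deterministic. For $W$ satisfying (P2), put
\[
A=HH_0^{-1},\qquad V=A-I .
\]
Then $W-W_0=-VH_0$, so $\Frob{W-W_0}\asymp\Frob V$. We shall consider real numbers $\nu_i,\mu_k$ for which
\begin{equation}\label{intertwine}
\sum_{i,k}A_{ik}^2(\nu_i-\mu_k)^2\le u^2 .
\end{equation}

\begin{lem}[Stability with known $D$]\label{known}
Let $D=D_0$ and $\Frob{\Omega-\Omega_0}\le u\le1$.
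\begin{itemize}
\item[{\rm(a)}] Suppose that \eqref{intertwine} holds and that $|\mu_i-\mu_k|\ge\gamma$ whenever $i\to k$, where $0<\gamma\le2$. If $\sqrt p\,u/\gamma$ is below a small enough constant, then $\Frob V^2\lesssim\sqrt p\,u/\gamma$.
\item[{\rm(b)}] If every directed path has at most $L$ nodes, then $\Frob V\lesssim\sqrt p\,(u/\sqrt p)^{1/2^L}$.
\end{itemize}
\end{lem}

\begin{proof}
The diagonal of $VH_0$ vanishes, that is,
\begin{equation}\label{diag}
V_{ii}=\sum_{k:\,i\to k}V_{ik}w_{0,ki}.
\end{equation}
The matrix $H_0\itrans(\Omega-\Omega_0)H_0^{-1}=A\trans D_0^{-1}A-D_0^{-1}$ has Frobenius norm $O(u)$, and its $i$th diagonal entry is $2V_{ii}/d_{0,i}+\sum_kV_{ki}^2/d_{0,k}$. Sum these entries over a set $\mathcal I$ of nodes, and write $V_{\mathcal I}$ for the corresponding columns of $V$. By \eqref{diag}, the Cauchy--Schwarz inequality and $\Frob{W_0}\le(1+C_H)\sqrt p$, there is a constant $C\ge1$ with
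\begin{equation}\label{key}
\Frob{V_{\mathcal I}}^2\le C\sqrt p\,\Big\{u+\Big(\sum_{i\in\mathcal I}\sum_{k:\,i\to k}V_{ik}^2\Big)^{1/2}\Big\}.
\end{equation}

(a) Call $i$ good if $A_{ii}\ge1/2$. For good $i$, \eqref{intertwine} gives $|\nu_i-\mu_i|\le2u\le\gamma/2$, so $|\nu_i-\mu_k|\ge\gamma/2$ whenever $i\to k$. If every node of $\mathcal I$ is good, \eqref{intertwine} therefore bounds the double sum in \eqref{key} by $4u^2/\gamma^2$. Hence $\Frob{V_{\mathcal I}}^2\le4C\sqrt p\,u/\gamma$.

Suppose that every node of $\mathcal I=\{m+1,\ldots,p\}$ is good, which is vacuous for $m=p$. Then \eqref{diag} gives $|V_{mm}|\le\op{W_0}\Frob{V_{\mathcal I}}\le1/2$, so $m$ is good. By induction all nodes are good, and the bound applies to $V$ itself.

(b) Let $\mathcal I_m$ consist of the nodes from which every directed path has at most $m$ nodes. Put $y_m=\Frob{V_{\mathcal I_m}}/\sqrt p$ and $z=u/\sqrt p\le1$. The children of nodes in $\mathcal I_m$ lie in $\mathcal I_{m-1}$, so \eqref{key} gives $y_m^2\le C(z+y_{m-1})$, with $y_0=0$. By induction $y_m\le2Cz^{1/2^m}$. Take $m=L$.
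\end{proof}

\begin{lem}[Stability with unknown $D$]\label{unknown}
Suppose that \eqref{intertwine} holds and that $|\mu_i-\mu_k|\ge\gamma>0$ for all $i\ne k$. If $u/\gamma$ is below a small enough constant, then $\Frob V\lesssim u/\gamma$.
\end{lem}

\begin{proof}
Let $\mu_{\sigma(i)}$ be a value nearest to $\nu_i$. All other $\mu_k$ are at least $\gamma/2$ from $\nu_i$. Form $A'$ from $A$ by keeping only the entries $(i,\sigma(i))$, and put $H'=A'H_0$. By \eqref{intertwine},
\[
\Frob{A-A'}\le2u/\gamma,\qquad \Frob{H-H'}\le2C_Hu/\gamma<\min(c_H,1).
\]
Thus $H'$ is invertible, which forces $\sigma$ to be a permutation. Also $H'_{ii}=A_{i,\sigma(i)}(H_0)_{\sigma(i),i}$ is nonzero, which forces $\sigma(i)\ge i$. Hence $\sigma$ is the identity. Now $A'$ is the diagonal part of $H'$, and $H$ has unit diagonal, so $\Frob{A'-I}\le\Frob{H'-H}$. The triangle inequality completes the proof.
\end{proof}

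\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\phi$ attaining $\gamma_T^{\rm edge}$ in case (i) and $\gamma_T$ in case (ii); in case (iii) any $\phi$ will do. Define $\nu_j$ like $\mu_j$ in \eqref{mu}, with $f_j$ in place of $f_{0,j}$. Then $G_\phi(\theta)G_1(\theta)^{-1}=H^{-1}\Diag(\nu)H$, and so
\[
\Diag(\nu)A-A\Diag(\mu)=H\{G_\phi(\theta)G_1(\theta)^{-1}-G_\phi(\theta_0)G_1(\theta_0)^{-1}\}H_0^{-1}.
\]
The matrices $H$, $H_0^{-1}$, $G_\phi$ and $G_1^{-1}$ have bounded operator norms. Lemma~\ref{moments}, for the weights $\phi$ and $1$, therefore gives \eqref{intertwine} with $u=O_\PP(\delta_T)$.

Next suppose that $D$ is known. The matrix $G_1(\theta)$ is obtained from $\Sigma$ by multiplying each $d_j$ by the Riemann sum $\bar f_j=T^{-1}\sum_{k=1}^Tf_j(2\pi k/T)$. A bounded spline of fixed order with $O(J)$ pieces has total variation $O(J)$. Hence
\[
\max_j|\bar f_j-1|\lesssim J/T=O_\PP(p\eb^2)=O_\PP(\eb).
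\]
For the truth, H\"older continuity gives $\max_j|\bar f_{0,j}-1|\lesssim T^{-\min(\alpha,1)}\le\eb$. With Lemma~\ref{moments}, these bounds yield
\begin{equation}\label{omega}
\Frob{\Omega-\Omega_0}\lesssim\Frob{\Sigma-\Sigma_0}=O_\PP(\delta_T).
\end{equation}
Recall that $\sqrt p\,\delta_T=p\eb\to0$. Lemma~\ref{known}(a), Lemma~\ref{unknown} and Lemma~\ref{known}(b) now give $\Frob{W-W_0}=O_\PP(r_T)$ in cases (i), (ii) and (iii), respectively.

By Lemma~\ref{moments}, the eigenvalues of $\hat\Sigma$ are bounded above and below with probability tending to one. On that event, $L_T(W,W^*)\le L_T(W,W_0)$ and $h(W_0)=0$ imply
\[
\Frob{W^*-W}^2\lesssim\Frob{W-W_0}^2+\zeta_T\sqrt s\,\Frob{W^*-W_0},
\]
because $\|W_0\|_1-\|W^*\|_1\le\sqrt s\,\Frob{W^*-W_0}$. It follows that $\Frob{W^*-W_0}\lesssim\Frob{W-W_0}+\zeta_T\sqrt s$, as required.

Finally, fix $p$ and $\theta_0$. Each pair with $f_{0,i}\ne f_{0,k}$ defines a nonzero linear functional $g\mapsto\int_0^\pi g\,(f_{0,i}-f_{0,k})$ on $C[0,\pi]$. A real vector space is not a finite union of hyperplanes, so some $g$ with $|g|\le1$ makes all of these nonzero. For $\phi_t=g(\omega_t)$ we have $\mu_j\to\pi^{-1}\int_0^\pi gf_{0,j}$. The required gaps thus stay away from zero.
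\end{proof}

\begin{proof}[Proof of Theorem~\ref{false}]
Both parts use spectral densities
\begin{equation}\label{family}
f_{0,j}(\omega)\propto(1+z_j|\omega|/\pi)^{-1},\qquad 0\le z_j\le1,\quad|\omega|\le\pi .
\end{equation}
To check (A2), take $x_k$ in the support of $B_k$ and put $c_k=\int B_k/\max_l\int B_l$, which is bounded away from zero. The array $\kappa_{jk}=(1-1/c_k)-z_jx_k/c_k\le0$ has rank at most two, with bounded factors, and $\Psi(\kappa_{jk})=c_k/\{2(1+z_jx_k)\}$. So \eqref{spline} is proportional to $\sum_kB_k/(1+z_jx_k)$. The $B_k$ sum to one and have supports of length $O(1/K)$, so the approximation error is $O(z_j/K)$. Thus (A2) holds with $\alpha=1$, and it holds for every $\alpha$ if all $z_j=0$.

\medskip\noindent\emph{Part (a).} Take $D=I$, $f_{0,j}\equiv1$ and $w_{0,ij}=b$ for all $i>j$. Choose $b>0$ so small that $\op{W_0}\le1/8$ and (P2) holds with a margin. Here $P_0=Q_{\theta_0}$. Let $N=p(p-1)/2$. In this part, implied constants may depend on $p$. By \eqref{omega} with large $\alpha$, Lemma~\ref{known}(b) and Lemma~\ref{moments}, there are events of $\PP$-probability tending to one on which
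\begin{equation}\label{good}
\Frob{\Omega-\Omega_0}\le T^{-0.49},\qquad V=o(1),\qquad H_0\hat\Sigma H_0\trans=I+o(1).
\end{equation}

\emph{Step 1: many matrices fit the data.} Let $e_p$ be the last coordinate vector. Let $\mathcal S$ be the space of skew-symmetric $S$ such that $Se_p=0$ and $SH_0$ has zero diagonal. Its dimension $n$ is at least $N-2p$. For $S\in\mathcal S$ and $v\perp e_p$, consider the orthogonal matrix
\[
U=\exp(S+ve_p\trans-e_pv\trans).
\]
The map $(S,v)\mapsto((UH_0)_{ii}-1)_{i<p}$ vanishes at the origin, where its derivative is $(S,v)\mapsto(-bv_i)_{i<p}$. The implicit function theorem gives a smooth $v(S)=O(\Frob S^2)$ along which the map vanishes. For this $v$, the relations $H_0e_p=e_p$ and $\|Ue_p-e_p\|\le\|v\|$ give
\[
(UH_0)_{pp}=U_{pp}=1-\tfrac12\|Ue_p-e_p\|^2=1+O(\Frob S^4).
\]
Let $W(S)$ be the off-diagonal part of $-UH_0$. Then $I-W(S)=UH_0+O(\Frob S^4)$, so the precision matrix of $W(S)$ is $\Omega_0+O(\Frob S^4)$.

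The derivative of $W(\cdot)$ at $0$ is the injective map $S\mapsto-SH_0$, so $W(\cdot)$ is bi-Lipschitz near $0$. The ball $\Frob S\le T^{-1/8}$ therefore contains $\gtrsim T^{3n/8}$ points whose images are at least $2T^{-1/2}$ apart. Consider the balls of radius $T^{-1/2}$ about these images, in the $2N$-dimensional space of matrices with zero diagonal. Their union has volume $\gtrsim T^{3n/8-N}\ge T^{-5N/8-p}$. On it, $\Omega=\Omega_0+O(T^{-1/2})$ and the prior density of $W$ is bounded below.

Define $\mathcal B$ by requiring that $W$ lie in this union, that $J=k_0$, and that the $R(1+p+k_0)$ factors be within $1/T$ of values representing $f_j\equiv1$. By \eqref{kl},
\begin{equation}\label{lower}
\sup_{\theta\in\mathcal B}\KL(P_0,Q_\theta)=O(1),\qquad\text{while}\qquad\Pi(\mathcal B)\gtrsim T^{-5N/8-C_0p},
\end{equation}
where $C_0$ depends only on $R$ and $k_0$.

\emph{Step 2: few of them are close to $W_0$.} Put $r=T^{-1/7}$ and
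\[
\mathcal N=\{\theta:\Frob{W-W_0}\le r\log T,\ \Frob{\Omega-\Omega_0}\le T^{-0.49}\}.
\]
Suppose that $W$ and $W'=W+\Lambda$ occur in $\mathcal N$, with $\Lambda$ strictly lower triangular. Both have operator norm at most $1/4$, and
\[
\Omega'-\Omega=-(\Lambda+\Lambda\trans)+\Lambda\trans W'+W\trans\Lambda .
\]
Thus $\Frob{\Omega'-\Omega}\ge(\sqrt2-1/2)\Frob\Lambda$. Once the upper triangle of $W$ is fixed, $\mathcal N$ therefore confines the lower triangle to a set of volume $O(T^{-0.49N})$.

Before restriction of the prior, and given $\tau$, the entries of $W$ are independent copies of $\tau\lambda g$, with $\lambda$ half-Cauchy and $g$ standard normal. Since $\mathrm E|\lambda g|^{-0.99}<\infty$, an upper entry lies within $r\log T$ of zero with probability $\lesssim(r\log T/\tau)^{0.99}$. A lower entry is at least $b/2$ on $\mathcal N$. Its density at $w\ge b/2$ is a constant multiple of
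\[
\int_0^\infty\frac{e^{-w^2/(2y^2)}}y\,\frac\tau{\tau^2+y^2}\,dy\lesssim\tau^{0.99},
\]
where we used $\tau^2+y^2\ge\tau^{0.01}y^{1.99}$. There are $N$ entries of each kind, so the powers of $\tau$ cancel, and
\[
\Pi(\mathcal N)\lesssim\{T^{-0.49}(r\log T)^{0.99}\}^N\lesssim T^{-0.63N}.
\]
Lemma~\ref{change} with $x=\log T$, together with \eqref{lower}, gives
\[
\PP(\mathcal N)\lesssim1/\log T+T^{1+C_0p-0.005N}.
\]
Fix $p$ so large that $0.005N>1+C_0p$. Then $\PP(\mathcal N)\to0$.

\emph{Step 3: the projection does not help.} It suffices to show that \eqref{good} and $\Frob{W^*-W_0}\le r$ imply $\Frob V=O(r)$, since then $\theta\in\mathcal N$ for large $T$.

By \eqref{good}, $\Frob{AA\trans-I}=\Frob{A\trans A-I}=O(r^2)$. By \eqref{diag}, $V_{pp}=0$, so the last row of $V$ has squared norm $(AA\trans)_{pp}-1=O(r^2)$. The last row of $W-W^*$ is therefore $O(r)$. As $w^*_{p1}>0$ and $h$ is nondecreasing in this entry, the first-order condition for \eqref{loss} gives
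\[
\zeta_T\le2\{(W-W^*)\hat\Sigma\}_{p1}=O(r).
\]
Let $V_-$ be the strictly lower triangular part of $V$, and put $\beta=W_0-V_-H_0$. Then $h(\beta)=0$ and $W-\beta=-(V-V_-)H_0$. By \eqref{good} and $\zeta_T=O(r)$,
\begin{align*}
L_T(W,\beta)&\le\{1+o(1)\}\Frob V^2-\Frob{V_-}^2+\zeta_T\|W_0\|_1+O(r\Frob V),\\
L_T(W,W^*)&\ge\{1-o(1)\}\Frob V^2+\zeta_T\|W_0\|_1-O(r\Frob V+r^2).
\end{align*}
Minimality of $W^*$ yields $\Frob{V_-}^2\le o(\Frob V^2)+O(r\Frob V+r^2)$. On the other hand, $V+V\trans=A\trans A-I-V\trans V$, so
\[
\Frob V\le2\Frob{V_-}+\Frob{V+V\trans}\le2\Frob{V_-}+O(r^2)+o(\Frob V).
\]
These two inequalities give $\Frob V=O(r)$.

\medskip\noindent\emph{Part (b).} In \eqref{family} take $z_j=be^{-j}$, for a small fixed $b>0$. On $[0,\pi]$ these densities are rational functions with distinct poles, so they are linearly independent. Consider two true parameters with these spectra. The first has the single edge $p-1\to p$, of weight $b$, and $d_p=1-b^2$. The second has the single edge $p\to p-1$, of weight $b$, and $d_{p-1}=1-b^2$. All other $d_j$ equal one. For small $b$, both satisfy all the conditions.

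The first $p-2$ series have the same law in the two models and are independent of the last two. If the last two errors were white noise, both models would make the pairs $(Y_{p-1,t},Y_{p,t})$ independent over time, with unit variances and correlation $b$. In fact $f_{0,p-1}$ and $f_{0,p}$ are uniformly $1+O(1/T)$, because $p=\lfloor\log T\rfloor$. The two $2T\times2T$ covariance matrices of these series thus differ by $O(1/T)$ in operator norm. By \eqref{kl}, the divergence between the two laws of $Y$ is $O(1/T)$, and by Pinsker's inequality their total variation distance tends to zero.

The balls of radius $b/2$ about the two coefficient matrices are disjoint. Hence no data-dependent distribution can give mass tending to one to the correct ball under both laws. In particular, the projection posterior is inconsistent under at least one of them.
\end{proof}

\end{document}
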